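# Exact Truncation at One Initial State: Rigidity and Lower Bounds in Time-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\dot z=Az+Bu$, $|u|\le1$, be a globally null controllable system in $\mathbb R^n$. Quan, Wang, Wang and Yan proved that its optimal controls for small target balls are truncations of its point-target optimal controls, from every initial state, only if $BB^\top$ and $A+A^\top$ are scalar. We show that one state already forces rigidity on a subspace. Suppose that $\operatorname{rank}B=n$. Then exact truncation at $x$, along one sequence of tolerances tending to zero, places $x$ in an invariant subspace on which both matrices act as scalars. At every other state, the two controls differ by order $\varepsilon^k$ and truncation loses time of order $\varepsilon^{2k-1}$, where $k\le7n^2$. The value $k=2n-2$ occurs. For $n\ge2$, the largest value is exactly $n+1$ when the two matrices commute, and exactly $5$ when $A$ is symmetric. These results extend to arbitrary $B$ under regularity assumptions on $x$. The one-state theorem can fail at a corner of a controllable set, and it fails in Hilbert space.

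## 1. Introduction

**The problem.** Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and consider
$$\dot z=Az+Bu,\qquad z(0)=x\ne0,\qquad |u(t)|\le1,\tag{1.1}$$
with Euclidean norms. As in [8], the standing assumptions are
$$\operatorname{Re}\lambda\le0\ \text{ for }\lambda\in\sigma(A),\tag{H1}$$
$$\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n.\tag{H2}$$
We abbreviate
$$Q:=BB^\top,\qquad H:=A+A^\top .$$

For $0\le\varepsilon<|x|$, let $T^*_\varepsilon(x)$ be the least time needed to reach $\overline B_\varepsilon(0)$, and let $u^*_{\varepsilon,x}$ be the optimal control. Let $\widehat T_\varepsilon(x)$ be the first time at which the trajectory of $u^*_{0,x}$ meets this ball. We study
$$\Delta_\varepsilon(x):=\|u^*_{\varepsilon,x}-u^*_{0,x}\|_{L^\infty(0,T^*_\varepsilon(x))},\qquad G_\varepsilon(x):=\widehat T_\varepsilon(x)-T_\varepsilon^*(x).$$
Exact truncation for $(x,\varepsilon)$ means $\Delta_\varepsilon(x)=0$. By [8, Theorem 1.1], it holds for every $x$ and all sufficiently small $\varepsilon$ if and only if
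$$Q=\beta I_n,\qquad H=2aI_n,\qquad \beta>0,\ a\le0.\tag{1.2}$$
We ask what exact truncation implies at one given state, and how small its failure can be.

**Motivation and significance.** If (1.2) fails, the theorem of [8] shows that truncation fails somewhere. It does not decide the matter for a prescribed state, nor does it bound the error from below. Its proof varies the terminal adjoint vector over all directions, whereas a single trajectory supplies only one direction.

Along one trajectory, the anisotropies of $Q$ and $H$ can cancel each other. We shall see that they can cancel to an order that grows with $n$, and that in infinite dimensions they can cancel completely.

**Main results.** A subspace $W\ne\{0\}$ is called *rigid* if there are $\beta>0$ and $a\in\mathbb R$ with
$$AW\subset W,\qquad Qy=\beta y,\quad Hy=2ay\quad\text{for }y\in W.$$
By (H1), $a\le0$. Condition (1.2) says that $\mathbb R^n$ is rigid.

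For $p\neq0$, set
$$U_p(s):=\frac{B^\top e^{A^\top s}p}{|B^\top e^{A^\top s}p|}.$$
By (H2), the denominator has only isolated zeros. Put $T=T_0^*(x)$. A unit vector $p$ is a *multiplier* of $x$ if $u^*_{0,x}(T-s)=-U_p(s)$ for a.e. $s\in(0,T)$.

We call $x$ *regular* if its multiplier is unique. Equivalently, the set of states controllable to $0$ in time $T$ has only one supporting hyperplane at $x$. We call $x$ *strongly regular* if, in addition, $B^\top e^{A^\top s}p\ne0$ on $[0,T]$. **If $\operatorname{rank}B=n$, every nonzero state is strongly regular.**

**Theorem 1.1 (Rigidity from one state).** *Assume (H1) and (H2), and let $x$ be regular. The following are equivalent.*

1. *$\Delta_{\varepsilon_j}(x)=0$ for some sequence $\varepsilon_j\downarrow0$.*
2. *The state $x$ belongs to a rigid subspace.*
3. *$\Delta_\varepsilon(x)=0$ for all $0<\varepsilon<|x|$.*

Below, $\asymp$ denotes two-sided bounds with positive constants that may depend on $A$, $B$ and $x$.

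**Theorem 1.2 (Lower bounds for the failure of truncation).** *Assume (H1) and (H2). Let $x$ be strongly regular and lie in no rigid subspace. Then there is an integer $k\ge1$ such that*
$$\Delta_\varepsilon(x)\asymp\varepsilon^k,\qquad G_\varepsilon(x)\asymp\varepsilon^{2k-1}\qquad\text{as }\varepsilon\downarrow0.\tag{1.3}$$
*Moreover:*

- *(a) $k\le7n^2$;*
- *(b) $k\le n+1$ if $QH=HQ$;*
- *(c) $k\le5$ if $A=A^\top$.*

Case (b) covers every system that satisfies one of the two identities in (1.2).

**Theorem 1.3 (Attained orders).** *For each $n\ge2$, each of the following occurs in Theorem 1.2, with $B$ square and invertible:*

- *(a) $k=2n-2$;*
- *(b) $k=n+1$ and $B=I_n$;*
- *(c) $k=5$ and $A=A^\top$.*

**Corollary 1.4 (Testing rigidity).** *Assume (H1) and (H2).*

*(i) If a regular state that is cyclic for $A$ satisfies condition 1 of Theorem 1.1, then (1.2) holds.*

*(ii) Let $n\ge2$. Call $\mathcal X\subset\mathbb R^n\setminus\{0\}$ a test set if, for every system with $\operatorname{rank}B=n$, condition 1 at all points of $\mathcal X$ implies (1.2). Then $\mathcal X$ is a test set if and only if it is not contained in $W\cup W^\perp$ for any subspace $\{0\}\ne W\ne\mathbb R^n$. The smallest test sets have $n$ elements.*

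**Remark 1.5 (Limits of the results).** Section 5 shows that Theorem 1.1 is false without regularity. It also shows that condition 3 does not imply condition 2 in Hilbert space, even for bounded $A$ and invertible $B$. The bounds (b) and (c) are sharp. The largest order for general systems lies between $2n-2$ and $7n^2$, and we do not determine it.

**Relation to previous work.** The closest work is that of Quan, Wang, Wang and Yan [8]. The notion of exact truncation, the gap $G_\varepsilon$, and the idea of comparing the adjoint vector with the radial normal of a shrinking ball are theirs. Optimality of radial steering under norm-preserving drift goes back to Athans, Falb and Lacoss [2]. Our implication $2\Rightarrow3$ is the argument of [8, Lemma 3.4] applied to a subspace. The description of multipliers by supporting hyperplanes is classical [6]. For stability of optimal times under changes of the target, see [4].

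Two ideas come from other subjects. The determinant argument in Lemma 3.5 follows the pattern of Shidlovskii's multiplicity lemma; see [3]. Example 2 uses a chain damped at one end, a standard system of maximal hypocoercivity index. Achleitner, Arnold and Carlen [1] relate that index to the short-time decay of the uncontrolled flow.

**Novelty and contributions.**

*Problem-level novelty.* The hypothesis concerns one trajectory and one sequence of tolerances, and exact equality is replaced by an order of smallness.

*Result-level novelty.* For $\operatorname{rank}B=n$, we identify all states with exact truncation for small tolerances and bound the failure from below at all others. In this class, the assumption of [8] can be weakened to $\Delta_\varepsilon(x)=o(\varepsilon^{7n^2})$ at $n$ fixed states. For symmetric $A$, the exponent can be lowered to $5$ and no further.

*Method-level novelty.* Truncation makes the adjoint vector an eigenvector of the pencil $Q-\xi H$, with a moving parameter $\xi$. That parameter follows a meromorphic vector field on the spectral curve of the pencil. Picard's theorem and a computation on conics show that only linear components of the curve can carry an exact solution. Counting poles makes this quantitative.

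## 2. Two contact lemmas

For a unit vector $p$, define $q$, $f$ and $Z$ by
$$q(\tau)=e^{A^\top\tau}p,\qquad f=|B^\top q|,\qquad Z'=-AZ+BU_p,\quad Z(0)=0.\tag{2.1}$$
If $p$ is a multiplier of $x$ and $T=T_0^*(x)$, the point-target optimal trajectory is $t\mapsto Z(T-t)$.

We quote the following from [8, Proposition 2.1 and Lemma 2.2].

**Proposition 2.1 (Known facts).** *Assume (H1) and (H2).*

*(i) Optimal controls exist and are unique a.e., and $T^*_\varepsilon(x)\to T^*_0(x)$ as $\varepsilon\downarrow0$.*

*(ii) For $\varepsilon>0$, the optimal terminal state is $\varepsilon\eta_\varepsilon$ with $|\eta_\varepsilon|=1$, and $u^*_{\varepsilon,x}(T^*_\varepsilon(x)-s)=-U_{\eta_\varepsilon}(s)$ a.e.*

*(iii) For every unit $p$ and $T>0$, the state $x=Z(T)$ has optimal time $T$ and multiplier $p$.*

Let $\eta$ be a limit point of $\eta_\varepsilon$ as $\varepsilon\downarrow0$. By dominated convergence, $-U_\eta(T-\cdot)$ steers $x$ to $0$ at time $T$, so $\eta$ is a multiplier. In particular,
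$$\eta_\varepsilon\to p\quad\text{if $x$ is regular with multiplier }p.\tag{2.2}$$

For any unit $p$,
$$\langle e^{A^\top T}p,x\rangle=-\int_0^T\langle B^\top q(s),u^*_{0,x}(T-s)\rangle\,ds\le\int_0^Tf(s)\,ds,$$
with equality exactly when $p$ is a multiplier. The last integral is the support function of the controllable set at $e^{A^\top T}p$. This gives the geometric description of regularity. If $\operatorname{rank}B=n$, then $f>0$ and $U_p(0)$ determines $p$, so every state is strongly regular.

Now suppose that $B^\top p\ne0$. Then $f$ and $Z$ are analytic near $0$. Write
$$Z=rq+E,\qquad r:=\langle Z,q\rangle/|q|^2 .$$
Thus $E\perp q$, $r(0)=0$ and $r'(0)=f(0)$. The *contact order* $k(p)\in\{1,2,\dots,\infty\}$ is the order of vanishing of $E$ at $0$.

**Lemma 2.2 (Truncation gives infinite contact).** *Let $x$ be regular with multiplier $p$, and let $\Delta_{\varepsilon_j}(x)=0$ with $\varepsilon_j\downarrow0$. Then $B^\top p\ne0$ and $k(p)=\infty$.*

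*Proof.* Put $\tau_j=T-T^*_{\varepsilon_j}(x)$. Then $\tau_j>0$, $\tau_j\to0$ and $Z(\tau_j)=\varepsilon_j\eta_{\varepsilon_j}$.

Since $B^\top q$ is analytic, $U_p(s)$ tends to a unit vector $u_0\in\operatorname{Ran}B^\top$ as $s\downarrow0$. Hence $Z(\tau)/\tau\to Bu_0\ne0$. By (2.2), $p=Bu_0/|Bu_0|$, and so $B^\top p\ne0$.

Set $p_j=e^{-A^\top\tau_j}\eta_{\varepsilon_j}$, so that $p_j\to p$. Proposition 2.1(ii) gives $U_{p_j}=U_p$ a.e. on $(\tau_j,T)$. For large $j$, both functions are analytic on a fixed interval $[0,\delta]$ with $\delta>\tau_j$. They therefore agree a.e. on $(0,T)$.

By regularity, $p_j$ is a positive multiple of $p$. Thus $E(\tau_j)=0$ for large $j$, and $E$ vanishes near $0$ by analyticity. ∎

**Lemma 2.3 (Finite contact gives the rates).** *Let $x$ be strongly regular with multiplier $p$, and suppose that $k=k(p)<\infty$. Then (1.3) holds.*

*Proof.* *Step 1. We prove that, for unit vectors $\eta,v$ near $p$ and $T/2\le t\le T$,*
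$$\|U_\eta-U_v\|_{L^2(0,t)}\asymp\|U_\eta-U_v\|_{L^\infty(0,t)}\asymp|\eta-v|.\tag{2.3}$$

Since $f>0$ on $[0,T]$, the map $\eta\mapsto U_\eta\in C([0,T];\mathbb R^m)$ is smooth near $p$. Suppose that its derivative at $p$ in a direction $\zeta\perp p$ vanishes on $(0,T/2)$. By analyticity, $B^\top e^{A^\top s}\zeta$ is then parallel to $B^\top q(s)$ on $[0,T]$. Hence $U_{p+\delta\zeta}=U_p$ for small $\delta$, and regularity gives $\zeta=0$. Near $p$, the map is thus an immersion of the sphere into $L^2(0,T/2)$. This proves (2.3).

*Step 2. We prove the estimate for $\Delta_\varepsilon$.*

Put
$$\tau=T-T_\varepsilon^*(x),\quad \eta=\eta_\varepsilon,\quad v=q(\tau)/|q(\tau)|,\quad\theta=|\eta-v|.$$
Both $\eta$ and $v$ tend to $p$. At time $T^*_\varepsilon(x)-s$, the two optimal controls equal $-U_\eta(s)$ and $-U_v(s)$. Therefore $\Delta_\varepsilon(x)\asymp\theta$, and
$$J:=Z(\tau)-\varepsilon\eta=\int_0^{T-\tau}e^{As}B(U_\eta-U_v)\,ds.$$
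By (2.3),
$$\langle J,\eta\rangle=\frac12\int_0^{T-\tau}|B^\top e^{A^\top s}\eta|\,|U_\eta-U_v|^2\,ds\asymp\theta^2 .$$
Likewise, $-\langle J,v\rangle\asymp\theta^2$. Thus $\langle J,\eta-v\rangle\asymp\theta^2$. Since also $J=O(\theta)$, we get $|J|\asymp\theta$.

Write $Z(\tau)=\rho v+E(\tau)$, where $\rho=r|q|\asymp\tau$. The identity $\langle J,v\rangle=\rho-\varepsilon(1-\theta^2/2)$ gives $\varepsilon-\rho=O(\theta^2)$. From
$$E(\tau)=J+\varepsilon(\eta-v)+(\varepsilon-\rho)v$$
we obtain $|E(\tau)|\asymp\theta$. Consequently $\theta\asymp\tau^k$ and $\varepsilon\asymp\tau$, so $\Delta_\varepsilon(x)\asymp\varepsilon^k$.

*Step 3. We prove the estimate for $G_\varepsilon$.*

By Step 2,
$$|Z(\tau)|^2-\varepsilon^2=|E(\tau)|^2+O(\varepsilon\theta^2)\asymp\varepsilon^{2k}.$$
Hence $|Z(\tau)|-\varepsilon\asymp\varepsilon^{2k-1}$. By optimality, $Z$ has no zero in $(0,T]$. Also, $|Z|'$ has a positive limit at $0^+$. For small $\varepsilon$, the equation $|Z|=\varepsilon$ thus has a unique root in $(0,T]$, namely $\hat\tau=T-\widehat T_\varepsilon(x)$. The mean value theorem gives $G_\varepsilon(x)=\tau-\hat\tau\asymp\varepsilon^{2k-1}$. ∎

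## 3. Structural lemmas and proofs of Theorems 1.1 and 1.2

Throughout this section, $p$ is a unit vector, $N\geq1$ is an integer, and
$$\beta:=|B^\top p|^2>0,\qquad k(p)\ge N+1.\tag{3.1}$$
We show that $p$ lies in a rigid subspace if $N$ is large enough. Lemma 3.1 associates an eigenvalue branch with $p$. Lemma 3.2 treats affine branches, and Lemmas 3.3–3.5 exclude the others. Lemmas 3.6 and 3.7 give the sharp bounds.

We shall use Rellich's theorem [7, Chapter II, §6]: for real symmetric matrices $S_0,S_1$, the eigenvalues of $S_0+\xi S_1$ can be labeled as real-analytic functions of $\xi\in\mathbb R$.

We also use a simple observation:
$$\text{if }Qq\equiv\beta q\text{ and }Hq\equiv2aq,\text{ then }\operatorname{span}\{q(\tau):\tau\in\mathbb R\}\text{ is rigid.}\tag{3.2}$$
Indeed, this span is invariant under $A^\top$, and hence under $A=H-A^\top$.

**Lemma 3.1.** *There is an analytic eigenvalue $\Lambda(\xi)$ of $Q-\xi H$, with $\Lambda(0)=\beta$, that has the following property. Define*
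$$w=\Lambda-\xi\Lambda',\qquad \nu=\frac{w+\Lambda}{2-\xi w'/w},\tag{3.3}$$
*and let $g'=\nu(g)$, $g(0)=0$. Then $g'(0)=\beta$ and*
$$\big(Q-gH-\Lambda(g)I\big)q=O(\tau^N).\tag{3.4}$$

*Proof.* Set
$$\gamma=fr,\qquad\lambda=fr',\qquad h=\langle Hq,q\rangle/|q|^2,\qquad b=f/|q|.$$
Then $\gamma(0)=0$ and $\gamma'(0)=\lambda(0)=\beta$. By (2.1), $E'+AE=Qq/f-r'q-rHq$. Hence
$$(Q-\gamma H-\lambda I)q=O(\tau^N).\tag{3.5}$$
Pairing (3.5) with $q$, and differentiating $\gamma=fr$, we find
$$b^2=\lambda+\gamma h+O(\tau^N),\qquad \gamma'=\lambda+\gamma\Big(\frac h2+\frac{b'}b\Big).\tag{3.6}$$

By (3.5) and symmetry, $\lambda$ is within $O(\tau^N)$ of the spectrum of $Q-\gamma H$. There are finitely many analytic branches, so one of them satisfies $\lambda=\Lambda(\gamma)+O(\tau^N)$.

Replace $\lambda$ by $\Lambda(\gamma)$ in (3.5), differentiate, and pair with $q$. By symmetry, the term containing $q'$ is $O(\tau^N)$. Thus
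$$h=-\Lambda'(\gamma)+O(\tau^{N-1}),\qquad b^2=w(\gamma)+O(\tau^N).$$
The second identity in (3.6) now reads
$$2\gamma'=2\Lambda(\gamma)-\gamma\Lambda'(\gamma)+\gamma\gamma'\,\frac{w'(\gamma)}{w(\gamma)}+O(\tau^N).$$
In other words, $\gamma'=\nu(\gamma)+O(\tau^N)$. Gronwall's inequality gives $\gamma-g=O(\tau^{N+1})$, and (3.4) follows. ∎

**Lemma 3.2.** *If $\Lambda$ is affine and $N\ge2n$, then $p$ lies in a rigid subspace.*

*Proof.* Write $\Lambda=\beta-2a\xi$. Then $\nu=\beta-a\xi$, so $g=\beta(1-e^{-a\tau})/a$, with $g=\beta\tau$ if $a=0$.

Let $\chi$ be the characteristic polynomial of $A$, and let $\partial=d/d\tau$. The operator $\chi(\partial)\chi(\partial+a)$, of order $2n$, annihilates the left side of (3.4). Since $N\ge2n$,
$$(Q-\beta I)q=g\,(H-2aI)q\qquad\text{on }\mathbb R.\tag{3.7}$$
Differentiating and pairing with $q$ gives $\langle(H-2aI)q,q\rangle=0$. Hence $v=e^{-a\tau}q$ has norm one on $\mathbb R$. As a bounded solution of a linear equation with constant coefficients, $v$ is a finite trigonometric sum.

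At one end of the real line, $|g|\to\infty$. By (3.7), the trigonometric sum $(H-2aI)v$ tends to zero there, so it vanishes identically. Then $(Q-\beta I)v\equiv0$ as well, and (3.2) applies. ∎

In the next three lemmas, **$\Lambda$ is assumed not to be affine**. Let $F(\xi,\lambda)$ be the irreducible factor over $\mathbb C$ of $\det(\lambda I+\xi H-Q)$ that vanishes on the graph of $\Lambda$. Let $d$ be its total degree and $\mu$ its multiplicity. The determinant has total degree $n$ and is monic of degree $n$ in $\lambda$. Hence $F$ can be taken monic of degree $d$ in $\lambda$, and
$$d\ge2,\qquad\mu d\le n.$$

Let $\Gamma$ be the compact Riemann surface of $F=0$. The germ of $\Lambda$ at $0$ defines a point $o\in\Gamma$, where $\xi$ is a local coordinate. The functions $\Lambda,w,\nu$ are meromorphic on $\Gamma$ and equal $\beta$ at $o$. Put
$$X=\nu\,\frac{d}{d\xi},\qquad\omega=\frac{d\xi}{\nu}.$$
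The zeros of the vector field $X$ are the poles of the differential $\omega$, and conversely.

**Lemma 3.3.** *The function $\xi$ has $d$ simple poles, and $X$ vanishes at each of them. The function $\Lambda$ has at most simple poles there and no others. The pole divisor $\mathcal D$ of $X$ has degree at most $3d^2-2d$.*

*Proof.* *Step 1. We examine the points over $\xi=\infty$.*

Apply Rellich's theorem to $tQ-H$ at $t=0$. For large $|\xi|$, every root of $F(\xi,\cdot)$ is $\xi$ times a holomorphic function of $t=1/\xi$. So there are $d$ unramified points over $\infty$. At each of them, $\Lambda=O(\xi)$ and $w$ is holomorphic. Elsewhere $\Lambda$ is finite, because $F$ is monic.

If $w$ vanishes to order $l\ge0$ at a point over $\infty$, then $2-\xi w'/w\to2+l$. Therefore $\nu=O(\xi)$, and $Xt=-t^2\nu=O(t)$.

*Step 2. We count the zeros of $\omega$.*

All counts include multiplicity. The genus $\mathfrak g$ of $\Gamma$ is at most $(d-1)(d-2)/2$. Thus $d\xi$ has
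$$R=2\mathfrak g-2+2d\le d(d-1)$$
zeros. The function $w=\Lambda-\xi\,d\Lambda/d\xi$ has at most $R$ poles, hence at most $R$ zeros. Similarly, $w+\Lambda$ has at most $R+d$ zeros. Now
$$\omega=\frac{2\,d\xi-\xi\,dw/w}{w+\Lambda}.$$
The numerator has poles of order at most two over $\infty$. Its other poles are simple and lie at zeros or poles of $w$. Those at poles of $w$ are cancelled by the denominator.

So $\omega$ has at most $2d+R+(R+d)$ poles. Adding $2\mathfrak g-2=R-2d$, we see that it has at most $3R+d\le3d^2-2d$ zeros. ∎

**Lemma 3.4.** *There is no $\hat p\in\mathbb R^n\setminus\{0\}$ for which $\hat q=e^{A^\top\tau}\hat p$ satisfies*
$$Q\hat q=gH\hat q+\Lambda(g)\hat q\qquad\text{for all $\tau$ near }0.\tag{3.8}$$

*Proof.* Suppose that such a vector exists.

*Step 1. We prove that $d=2$ and that $\omega$ has no zeros or poles over finite $\xi$.*

If $H\hat q$ is everywhere parallel to $\hat q$, then $\hat q(\tau)$ is an eigenvector of both $H$ and $Q$. The two eigenvalues are constant by continuity, so (3.8) makes $\Lambda$ affine, which is excluded.

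Hence some $2\times2$ minor of $(\hat q,H\hat q)$ is a nonzero entire function. By Cramer's rule, $g$ and $\Lambda(g)$ extend meromorphically to $\mathbb C$. They define a nonconstant holomorphic map $\psi:\mathbb C\to\Gamma$.

The equation $g'=\nu(g)$ gives $\psi^*\omega=d\tau$ near $0$, and hence on $\mathbb C$. A zero or pole of $\omega$ in the image of $\psi$ would pull back to a zero or pole of $d\tau$. So $\psi$ omits all these points, including the $d$ points over $\infty$.

By Picard's theorem for Riemann surfaces, a nonconstant holomorphic map from $\mathbb C$ to a compact Riemann surface omits at most two points (see [5, §27]). The claim follows.

*Step 2. We compute $\nu$.*

Write $F=(\lambda-\alpha\xi-c)^2-D(\xi)$, with $\deg D\le2$. The roots of $F(\xi,\cdot)$ are real for real $\xi$. Thus $\alpha,c,D$ are real and $D\ge0$ on $\mathbb R$. Since $F$ is irreducible, $D$ is a quadratic with two simple nonreal zeros.

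Put $y=\Lambda-\alpha\xi-c$, so that $y^2=D(\xi)$. The surface $\Gamma$ has genus zero. By Step 1, $\omega$ has simple poles at the two points over $\infty$ and no other zeros or poles. The same is true of $d\xi/y$. Hence $\nu/y$ is constant.

At a zero of $y$ we have $\xi D'(\xi)\ne0$, and
$$w\sim-\frac{\xi D'}{2y},\qquad\frac{w'}{w}\sim-\frac{D'}{2y^2}.$$
By (3.3), $\nu\sim-y$ there. Therefore $\nu=-y$ on $\Gamma$.

*Step 3. We derive a contradiction over $\xi=0$.*

Two unramified points lie over $0$, with opposite values of $y$. At either point, (3.3) gives $\nu=\Lambda$ provided that $\Lambda\neq0$. At $o$ we have $\Lambda=\beta$, so $y=-\beta$ and $c=2\beta$. At the other point, $y=\beta$ and $\Lambda=3\beta\neq0$. There $\nu$ equals both $-\beta$ and $3\beta$, which is impossible. ∎

**Lemma 3.5.** *If $\Lambda$ is not affine, then $N<7n^2$.*

*Proof.* Let $\mathbb K$ be the field of meromorphic functions on $\Gamma$. Define matrices over $\mathbb K$ by
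$$M_0=Q-\xi H-\Lambda I,\qquad M_{j+1}=XM_j+M_jA^\top,$$
where $X$ acts entrywise. They are holomorphic at $o$, with real values there. Viewing them near $o$ as functions of $\xi$, we have, for every $\hat p$,
$$\partial^j\big[M_0(g)e^{A^\top\tau}\hat p\big]=M_j(g)e^{A^\top\tau}\hat p.\tag{3.9}$$

*Step 1. We construct a nonzero determinant.*

By (3.9), a common null vector of all the matrices $M_j(o)$ would satisfy (3.8). Lemma 3.4 therefore shows that the rows of all the $M_j$ span $\mathbb K^n$.

Let $V_j$ be the $\mathbb K$-span of the rows of $M_0,\dots,M_j$. For all but finitely many real $\xi$ near $0$, the eigenvalue $\Lambda(\xi)$ of the symmetric matrix $Q-\xi H$ has multiplicity $\mu$. Thus $\dim V_0=n-\mu$.

If $V_{j+1}=V_j$, the Leibniz rule shows that $V_j$ is invariant under $\ell\mapsto X\ell+\ell A^\top$. The sequence is then constant from that index on. Hence its dimension increases strictly until it reaches $n$.

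We can thus form an invertible matrix $M$ from $n-\mu$ rows of $M_0$ and one row of each of $M_{j_1},\dots,M_{j_\mu}$, where $j_i\le i$.

*Step 2. We compare the zeros and poles of $\det M$.*

We may assume that $N>\mu$. By (3.4) and (3.9), $M(g)q=O(\tau^{N-\mu})$. Multiply by the adjugate of $M(g)$. Since $q(0)\ne0$ and $g'(0)\ne0$, the function $\det M$ vanishes at $o$ to order at least $N-\mu$.

Let $\mathcal D_\infty$ be the pole divisor of $\xi$. By Lemma 3.3, $X$ does not increase pole orders over $\infty$. At a pole of $X$ of order $l\ge1$, it increases them by at most $l+1\le2l$. By induction, the entries of $M_j$ have poles bounded by $\mathcal D_\infty+2j\mathcal D$.

A nonzero meromorphic function has equally many zeros and poles. Therefore
$$N-\mu\le nd+\mu(\mu+1)(3d^2-2d)\le n^2+6\mu^2d^2-4\mu^2d\le7n^2-8\mu.$$
This proves the lemma. ∎

We return to the general assumption (3.1).

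**Lemma 3.6.** *If $QH=HQ$ and $N\geq n+1$, then $p$ lies in a rigid subspace.*

*Proof.* Let $\Pi_j$ be the projections onto the joint eigenspaces of $(Q,H)$, with eigenvalues $(\beta_j,2a_j)$. The branch $\Lambda=\beta-2a\xi$ corresponds to one of these pairs. For any other pair, (3.4) gives
$$\big(\beta_j-\beta-2(a_j-a)g\big)\Pi_jq=O(\tau^{n+1}).$$
The scalar factor vanishes to order at most one. So $\Pi_jq=O(\tau^n)$, and $\Pi_jq\equiv0$ by the Cayley–Hamilton theorem. Now apply (3.2). ∎

**Lemma 3.7.** *If $A=A^\top$ and $N\geq5$, then $\operatorname{span}\{p\}$ is rigid.*

*Proof.* Rescaling $B$ does not change $k(p)$, so we take $\beta=1$. We use $\gamma,\lambda,h,b$ from the proof of Lemma 3.1. By (3.5), $Qp=p$.

Put $\alpha=\langle Ap,p\rangle$ and $L=A-\alpha I$. It suffices to show that $Lp=0$. Suppose instead that $c_1:=|Lp|^2>0$, and write
$$y(\tau):=\frac{d}{d\tau}\log\langle e^{L\tau}p,p\rangle=c_1\tau+c_2\tau^2+c_3\tau^3+\cdots .$$

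*Step 1. We prove that*
$$y''/y'=\alpha-2c_1\tau-8c_2\tau^2+O(\tau^3).\tag{3.10}$$

The coefficient of $\tau$ in (3.5), projected onto $p^\perp$, gives $QLp=3Lp$. Pairing (3.5) with $p$ and with $Lp$ then yields
$$\lambda=1-2\gamma(\alpha+y)+O(\tau^5),\qquad\gamma y'=y+O(\tau^5).$$
In particular,
$$\gamma=\tau-\frac{c_2}{c_1}\tau^2+O(\tau^3),\qquad\gamma'=1-\gamma\frac{y''}{y'}+O(\tau^4).$$
Since $A$ is symmetric, $h(\tau)=2\alpha+2y(2\tau)$. The two identities in (3.6) become
$$b^2=1+2\gamma\big(y(2\tau)-y(\tau)\big)+O(\tau^5)=1+2c_1\tau^2+4c_2\tau^3+O(\tau^4),$$
$$y''/y'=\alpha+2y(\tau)-y(2\tau)-b'/b+O(\tau^3).$$
Substituting the first into the second gives (3.10).

*Step 2. We derive a contradiction.*

The first two coefficients of (3.10) give $2c_2=\alpha c_1$ and $6c_3=\alpha^2c_1-2c_1^2$. By the definition of $y$,
$$\langle L^3p,p\rangle=2c_2=\alpha c_1,\qquad\langle L^4p,p\rangle=6c_3+3c_1^2=\alpha^2c_1+c_1^2.$$
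Together with $\langle Lp,p\rangle=0$ and $\langle L^2p,p\rangle=c_1$, these values give
$$|L^2p-\alpha Lp-c_1p|^2=0.$$
Consequently $y'=c_1+\alpha y-y^2$, and $y''/y'=\alpha-2y$. Comparing the coefficient of $\tau^2$ with (3.10), we get $c_2=0$, hence $\alpha=0$.

By (H1), $A$ is negative semidefinite. Thus $\langle Ap,p\rangle=0$ forces $Lp=Ap=0$, a contradiction. ∎

*Proof of Theorem 1.1.* We first note that if a multiplier $p$ of $x$ lies in a rigid subspace $W$, then $x\in W$. Indeed, $W$ is invariant under $A$, $A^\top$ and $Q$, so (2.1) gives $x=Z(T)\in W$.

Assume 1. By Lemma 2.2, (3.1) holds with $N=7n^2$. Lemma 3.5 shows that $\Lambda$ is affine, and Lemma 3.2 puts $p$ in a rigid subspace. Hence 2 holds.

Assume 2, and let $\Pi$ be the orthogonal projection onto a rigid subspace containing $x$. It commutes with $A$. For every control, $y=\Pi z$ satisfies $|y|'\ge a|y|-\sqrt\beta$ while $y\ne0$. Thus $|z(t)|\ge\varrho(t)$ up to the first zero of $\varrho$, where
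$$\varrho'=a\varrho-\sqrt\beta,\qquad\varrho(0)=|x|.$$
Let $v(t)=e^{(A-aI)t}x/|x|$, a unit vector in the rigid subspace. The control $-B^\top v/\sqrt\beta$ has norm one and produces $z=\varrho v$. It is therefore optimal for every $0\le\varepsilon<|x|$, and uniqueness gives 3.

Finally, 3 implies 1 trivially. ∎

*Proof of Theorem 1.2.* By the first paragraph of the preceding proof, the multiplier $p$ lies in no rigid subspace. Lemmas 3.2 and 3.5 then show that (3.1) fails for $N=7n^2$, so $k(p)\le7n^2$. Lemma 2.3 gives (1.3) with $k=k(p)$. In the same way, Lemmas 3.6 and 3.7 give (b) and (c). ∎

## 4. Proof of the corollary

*Proof of Corollary 1.4.* An $A$-invariant subspace containing a cyclic vector is $\mathbb R^n$. This proves (i).

For (ii), note that a sum of rigid subspaces with the same pair $(\beta,a)$ is rigid. Rigid subspaces with different pairs are orthogonal.

Suppose that $\mathcal X$ admits no splitting as in the statement and that condition 1 holds on $\mathcal X$. Let $W$ be the largest rigid subspace containing a chosen point of $\mathcal X$. By Theorem 1.1, $\mathcal X\subset W\cup W^\perp$. Hence $W=\mathbb R^n$, which is (1.2).

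Conversely, let $\mathcal X\subset W\cup W^\perp$ with $W$ proper and nonzero. Take $A=0$, and let $B$ equal $I$ on $W$ and $2I$ on $W^\perp$. Both subspaces are rigid, so condition 1 holds on $\mathcal X$, but (1.2) fails.

Fewer than $n$ vectors lie in a hyperplane, so they do not form a test set. The vectors $e_1,e_1+e_2,\dots,e_1+e_n$ span $\mathbb R^n$ and no two are orthogonal, so they do. ∎

## 5. Examples and proof of Theorem 1.3

In Examples 1–3, $B$ is invertible and (H1) holds. By Proposition 2.1(iii) and Lemma 2.3, a vector $p$ of finite contact order yields states $x=Z(T)$, $T>0$, that satisfy (1.3) with $k=k(p)$. By Theorem 1.1, these states lie in no rigid subspace. To prove Theorem 1.3, it therefore suffices to compute $k(p)$.

**1. Cancellation to order $2n-2$.** Let $Y=\mathbb R^{n-1}$. Let $S$ be skew-symmetric on $Y$, with simple eigenvalues and a cyclic unit vector $v_0$. For $\ell_1,\ell_2\in Y$, take
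$$A=\begin{pmatrix}S&0\\ \ell_1^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}I&0\\ \ell_2^\top&1\end{pmatrix},\qquad p=\begin{pmatrix}v_0\\0\end{pmatrix}.\tag{5.1}$$
The spectrum of $A$ lies on the imaginary axis. With $v(\tau)=e^{-S\tau}v_0$, we have $q=U_p=(v,0)$ and
$$Z(\tau)=\Big(\tau v(\tau),\int_0^\tau\varphi(s)\,ds\Big),\qquad\varphi(\tau):=\langle\ell_2,v(\tau)\rangle-\tau\langle\ell_1,v(\tau)\rangle.\tag{5.2}$$

Let $\chi$ be the characteristic polynomial of $-S$. Its roots are simple and $v_0$ is cyclic. So, as $\ell_1,\ell_2$ vary, $\varphi$ runs through all real solutions of $\chi(\partial)^2\varphi=0$. This equation has order $2n-2$, and hence has a solution with a zero of order exactly $2n-3$ at $0$. For this choice, $E=(0,\int_0^\tau\varphi)$ gives $k(p)=2n-2$.

**2. Isotropic control and order $n+1$.** Take
$$B=I_n,\qquad A=\sum_{j=1}^{n-1}\big(e_je_{j+1}^\top-e_{j+1}e_j^\top\big)-e_ne_n^\top,\qquad p=e_1.$$
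Here $H=-2e_ne_n^\top\le0$, so (H1) holds. Also $q_n=\tau^{n-1}/(n-1)!+O(\tau^n)$.

Put $\tilde r=\int_0^\tau|q|^{-1}ds$ and $\tilde E=Z-\tilde rq$. Then $\tilde E'+A\tilde E=2\tilde rq_ne_n$, so
$$\tilde E=\frac{2\tau^{n+1}}{(n+1)(n-1)!}\,e_n+O(\tau^{n+2}).$$
The vector $E$ is the component of $\tilde E$ orthogonal to $q$, and $e_n\perp q(0)$. Hence $k(p)=n+1$.

**3. Symmetric drift and order five.** Take
$$A=\begin{pmatrix}-1&1\\1&-2\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&\sqrt3\end{pmatrix},\qquad p=e_1.$$
The matrix $A$ is negative definite. The slope $y=q_2/q_1$ solves $y'=1-y-y^2$, so
$$y=\tau-\tfrac12\tau^2-\tfrac16\tau^3+\tfrac7{24}\tau^4+O(\tau^5).$$
Since $BU_p=(1,3y)/\sqrt{1+3y^2}$, equation (2.1) reads
$$Z_1'=Z_1-Z_2+1-\tfrac32\tau^2+\tfrac32\tau^3+O(\tau^4),$$
$$Z_2'=-Z_1+2Z_2+3\tau-\tfrac32\tau^2-5\tau^3+\tfrac{61}8\tau^4+O(\tau^5).$$
It follows that
$$Z_1=\tau+\tfrac12\tau^2-\tfrac23\tau^3+\tfrac5{24}\tau^4+O(\tau^5),\qquad Z_2=\tau^2-\tfrac{13}{12}\tau^4+\tfrac{21}{20}\tau^5+O(\tau^6).$$
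Therefore $Z_2-yZ_1=\frac3{10}\tau^5+O(\tau^6)$. As $|E|=|Z_2-yZ_1|/\sqrt{1+y^2}$, we get $k(p)=5$. Both identities in (1.2) fail here, yet truncation loses time only of order $\varepsilon^9$.

For $n>2$, take the direct sum with the pair $(0,I_{n-2})$. This completes the proof of Theorem 1.3. ∎

**4. Failure at a corner.** Consider $\dot z_1=z_2$, $\dot z_2=u$, with $x=(-\frac12,1)$. The control $u=-1$ produces the trajectory $Z(1-t)$, where $Z(\tau)=(-\tau^2/2,\tau)$. For $0<\tau\le1$ and $0\le s\le1$,
$$B^\top e^{A^\top s}Z(\tau)=\tau-s\tau^2/2>0.$$
So this control minimizes $\langle z(1-\tau),Z(\tau)\rangle$. Every trajectory from $x$ therefore satisfies $|z(1-\tau)|\ge|Z(\tau)|$, and $u=-1$ is optimal for all tolerances.

There is no rigid subspace, because the only eigenspace of $Q$ with positive eigenvalue is $\operatorname{span}\{e_2\}$, which is not $A$-invariant. Thus regularity cannot be removed from Theorem 1.1.

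**5. Failure in Hilbert space.** Let $Y$ be the real Hilbert space of functions $y\in L^2((-1,1);\mathbb C)$ with $y(-\sigma)=\overline{y(\sigma)}$, with inner product $\frac12\int_{-1}^1y_1\overline{y_2}\,d\sigma$. Use (5.1) on $Y\oplus\mathbb R$, with
$$(Sy)(\sigma)=-i\sigma y(\sigma),\qquad v_0=1,\qquad\ell_1=1-\sigma^2,\qquad\ell_2=2i\sigma.$$
Then $A$ is bounded with spectrum on the imaginary axis, and $B$ is boundedly invertible.

Here $v(\tau)=e^{i\sigma\tau}$, and integration by parts gives
$$\tau\langle\ell_1,v\rangle=\int_{-1}^1\sigma\sin(\sigma\tau)\,d\sigma=\langle\ell_2,v\rangle.$$
Thus $\varphi\equiv0$ in (5.2). From $x=(v(1),0)$, the control $-(v(1-t),0)$ gives $|z(t)|=1-t$. Since $S$ is skew-adjoint, the $Y$-component of any trajectory from $x$ has norm at least $1-t$. So this control is optimal for every $0\le\varepsilon<1$.

Nevertheless, there is no rigid subspace. Indeed, $H(y,\zeta)=(\zeta\ell_1,\langle\ell_1,y\rangle)$. Its eigenspaces with nonzero eigenvalue are the lines through $(\ell_1,\pm|\ell_1|)$. Neither is $A$-invariant, since $S$ has no eigenvectors.

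An $A$-invariant subspace of $\ker H$ consists of vectors $(y,0)$ with $\langle S^jy,\ell_1\rangle=0$ for all $j\ge0$. Then $(1-\sigma^2)y$ is orthogonal to every polynomial, and $y=0$. Hence Theorem 1.1 requires finite dimension.
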